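\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Py}{\mathbb P}

\title{Adaptive Sampling for Estimating Distributions:\\ The Exact Asymptotic Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A budget of $N$ samples is to be divided adaptively among $K$ probability mass functions (pmfs) on $L$ symbols, so that the largest mean squared error of the empirical estimates is small. Existing bounds on the regret against the oracle allocation are of order $N^{-3/2}$ up to logarithms, with constants that diverge when a pmf approaches a point mass. The minimax regret over all pmfs is shown to be
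\[
(1+o(1))\,\gamma_L\sqrt{2(1-1/L)}\;\max_{1\le j<K}\big\{j\sqrt{K-j}\big\}\;N^{-3/2},
\]
where $\gamma_L\in[2/e,\sqrt2]$ is the value of a stopping problem for a Poisson process. The local minimax constant is also determined at every instance, and one strategy is shown to attain all these constants. Its regret is at most $o(N^{-3/2})$ whenever no pmf is a point mass. Local averaging is not needed.
\end{abstract}

\section{Introduction}
Suppose that a survey must estimate the prevalence of a disease equally well in several groups. The best fixed design samples each group in proportion to its variance. The variances are unknown, so they must be learned during the survey. This is hardest for a group in which almost every test is negative. Such a group deserves very few tests, but a considerable number is needed to find that out.

Kartik, Sood, Mitra and Javidi \cite{KSMJ} proposed a Bayesian upper confidence bound (UCB) strategy for this problem. Their main theorem bounds its regret by $N^{-3/2}$ times a logarithmic factor, after averaging the loss over a neighborhood of mass $\eta$ of the true pmfs. The bound in their proof contains the factor $L\sqrt{\log(N/\eta)}$ and a power of $1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest share of the budget that the oracle gives to a pmf. It therefore becomes vacuous near the difficult case just described.

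Our goal is to replace this bound by the best possible one, including the constant. Our contributions are: (i) we construct a strategy whose regret bound holds uniformly over all pmfs, without averaging, logarithms or $\lambda_{\min}$, and with a leading constant that is bounded in $L$; (ii) we prove a lower bound with the same constant, both globally and near each instance; and (iii) we show that Bayesian UCB misses the minimax regret by a factor of order at least $\sqrt{\log N}$. The loss, the oracle and the empirical estimator are those of \cite{KSMJ}.

\paragraph{Related Work}
For the estimation of means, Antos, Grover and Szepesv\'ari \cite{AGS} obtained regret $\tilde O(N^{-3/2})$ and conjectured that this rate is optimal. Carpentier et al.\ \cite{CLGMA} proved a bound $\tilde O(\lambda_{\min}^{-1}N^{-3/2})$, removed $\lambda_{\min}$ for Gaussian arms, and asked whether the dependence is intrinsic. They also observed that forced exploration spends about $\sqrt N$ samples on an arm of variance zero. Shekhar, Javidi and Ghavamzadeh \cite{SJG} extended the UCB analysis to pmfs. In the setting of pmfs, our theorem shows that the conjectured rate is right in the worst case, that it can be beaten away from point masses, and that $\lambda_{\min}$ can be removed.

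Aznag, Cummings and Elmachtoub \cite{ACE1,ACE2} give upper and lower bounds of order $N^{-3/2}$, up to logarithms, for the excess value of $\E[\max_k\sigma_k^2/T_k]$, where $\sigma_k^2$ and $T_k$ are the variance and sample size of arm $k$. That criterion has the maximum inside the expectation and does not involve the error of the estimate. Their lower bounds do not apply to the regret studied here.

We borrow three classical ideas. Two-stage sampling for a prescribed variance in binomial and Poisson models goes back to Birnbaum and Healy \cite{BH}. Their estimators are unbiased, whereas we must analyze the pooled empirical estimate. Our integrations by parts follow the proof of the weighted van Trees inequality \cite{GL}. Finally, we use the compactness theorem of Baxter and Chacon \cite{BC}.

\paragraph{Notation}
The Euclidean norm is $\|\cdot\|$, and $|x|$ is the sum of the coordinates of a nonnegative vector $x$. We write $A\lesssim B$ if $A$ is at most a constant multiple of $B$. The integers $K,L\ge2$ are fixed as $N\to\infty$, and $d=L-1$. The density
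\[
f_\sigma(s)=\tfrac{15}{16\sigma}(1-s^2/\sigma^2)^2,\qquad -\sigma\le s\le\sigma,
\]
is symmetric, is at most $1/\sigma$, and has Fisher information $10/\sigma^2$.

\section{Problem Formulation}
Let $\Delta$ be the set of pmfs on $\{1,\dots,L\}$. An instance is $p=(p^{(1)},\dots,p^{(K)})\in\Delta^K$, and its components are called arms. In each of $N$ rounds, a strategy $g$ selects an arm on the basis of the past and receives an independent sample from it. Strategies may depend on $N$ and may randomize, and they sample every arm at least once. Let $T_k$ be the final number of samples of arm $k$, and let $\hat p^{(k)}$ be the empirical pmf of all these samples. The loss of arm $k$ is
\[
\mathcal L_k(g,p)=\E\|\hat p^{(k)}-p^{(k)}\|^2 .
\]

\paragraph{The Oracle}
Put $c_k(p)=1-\|p^{(k)}\|^2$ and $C(p)=\sum_kc_k(p)$. A fixed sample size $T_k$ gives loss $c_k/T_k$. An oracle that knows $p$ takes $T_k$ proportional to $c_k$ and obtains the value $C(p)/N$. The regret is
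\[
R_N(g,p)=\max_k\mathcal L_k(g,p)-C(p)/N .
\]
The locally averaged regret of \cite{KSMJ} uses the uniform distribution $\varrho$ on a neighborhood of the instance. For any distribution $\varrho$ and $\pi\sim\varrho$, it satisfies
\begin{equation}\label{avg}
\mathcal R_N(g,\varrho):=\max_k\E^\varrho\mathcal L_k(g,\pi)-\E^\varrho C(\pi)/N\le\E^\varrho R_N(g,\pi).
\end{equation}
We call arm $k$ \emph{degenerate} if $p^{(k)}$ is a point mass, that is, if $c_k(p)=0$. The number of degenerate arms is $j(p)$.

\section{Definitions and Framework}
\subsection{A Poisson Stopping Problem}
Let $X_t\in\mathbb N^d$ consist of independent Poisson processes with rates $\theta\in[0,\infty)^d$. A \emph{rule} is a stopping time for $X$ that may use independent randomization. Define
\[
Q(x)=\tfrac12\Big(\sum_lx_l^2+\Big(\sum_lx_l\Big)^2\Big),\qquad r(\tau,\theta)=\E_\theta\,Q(X_\tau/\tau-\theta).
\]
The norm $\|x\|_Q=\sqrt{Q(x)}$ is at most the $\ell_1$ norm, and the matrix of $Q$ has unit diagonal. A rule is \emph{$\gamma$-feasible} if, for every $\theta$, it is almost surely positive and
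\[
\E_\theta\tau\le|\theta|+\gamma,\qquad r(\tau,\theta)\le1 .
\]
Let $\gamma_L$ be the infimum of the numbers $\gamma$ for which such a rule exists, and put
\[
\kappa(p)=\gamma_L\,j(p)\sqrt{2C(p)} .
\]

To see why this problem arises, consider an arm with one dominant symbol and mass $h\theta$ on the other $d$ symbols, where $h=\sqrt{C/(2N)}$. If each sample takes time $h$, the rare symbols arrive approximately like $X$. An error $hx$ in their masses gives squared error $2h^2Q(x)=(C/N)Q(x)$ in the pmf. The oracle takes about $|\theta|/h$ samples. Thus $\gamma_L/h$ is the number of additional samples needed to match its accuracy.

\begin{lemma}\label{lem:gamma}
For every $L$, we have $2/e\le\gamma_L\le\sqrt2$. The rule $\tau=(|X_{\sqrt2}|+2)/\sqrt2$ is $\sqrt2$-feasible.
\end{lemma}
\begin{proof} See Appendix \ref{app:gamma}. \end{proof}

\subsection{Rules with a Delayed Start}
We will apply a rule only after a screening period of length $\omega$ has shown no arrival. The empirical estimate includes that period, which biases it. We compensate by stretching the rule. For $a\ge1$ and $0<\omega\le1$, let
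\[
\tau_{a,\omega}=\min\big\{a\,\tau\big((X_{at})_{t\ge0}\big),\ \omega^{-2}\big\}.
\]

\begin{lemma}\label{lem:delay}
There is $B\ge1$, depending only on $L$, with the following property. If $\tau$ is $\gamma$-feasible with $\gamma\le2$, then for every $\theta$, with $\tau'=\tau_{a,\omega}$ and $y=\omega|\theta|$,
\[
\E_\theta\tau'\le a^2|\theta|+a\gamma,\qquad
\E_\theta\,Q\Big(\frac{X_{\tau'}}{\omega+\tau'}-\theta\Big)\le a^{-2}+B\omega(1+y)^2 .
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:delay}. \end{proof}

\section{Strategies and Performance Bounds}
The strategy applies a Poisson rule to the arms that look deterministic. It divides the remaining budget in proportion to inflated estimates of $c_k$. These estimates use the fact that two samples of arm $k$ differ with probability $c_k$.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are a $\gamma$-feasible rule $\tau$ with $\gamma\le2$ and a tolerance $\delta\in(0,1/2]$. The constants $b,F,H,C_0,D,J,w_0$ depend only on $K,L,\delta$ and are specified in \eqref{par}.
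\begin{enumerate}
\item Draw $w$ uniformly from $\{2^{-i}w_0:0\le i<J\}$. Sample each arm $n_0=\lceil w\sqrt N\rceil$ times, and let $\tilde C$ be the value of $C$ at the resulting empirical pmfs. Call an arm \emph{quiet} if $\tilde C\ge C_0$ and its $n_0$ samples are identical. Call all other arms \emph{active}.
\item If there are quiet arms, set $h=\sqrt{\tilde C/(2N)}$, $\omega=n_0h$ and $a=\sqrt{1+D\omega}$. For each quiet arm $k$, let further samples occupy consecutive time slots of length $h$. A symbol other than the one seen in Step 1 creates an arrival of its own type at a uniformly random time in the slot. Run $\tau_{a,\omega}$ on these arrivals. The arm finishes with $T_k=W_k:=n_0+\lceil\tau_{a,\omega}/h\rceil$ samples.
\item From each active arm $k$, take $m=\lceil b\sqrt N\rceil$ new pairs of samples. Let $Z_k$ count the pairs whose two symbols differ. Set $W_k=\lceil F\sqrt N\rceil$ if $Z_k<H$, and $W_k=0$ otherwise.
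\item With $N'=N-K-\sum_{i=1}^KW_i$, bring each active arm to
\[
T_k=W_k+\bigg\lceil\frac{N'(Z_k+2)}{\sum_{i\text{ active}}(Z_i+2)}\bigg\rceil
\]
samples. Add the at most $K$ unused samples to the first active arm.
\end{enumerate}
There is always an active arm, since $\tilde C>0$ requires a nonconstant sample. Appendix \ref{app:active} shows that the steps fit in the budget for all large $N$. For the remaining $N$, we sample the arms in turn.

\subsection{Regret Bounds}
\begin{theorem}\label{thm}
Fix $K,L\ge2$.
\begin{enumerate}
\item[(a)] There is a strategy $g^*$, depending only on $N,K,L$, such that for every convergent sequence $p_N\to p$ in $\Delta^K$,
\[
\limsup_{N\to\infty}N^{3/2}R_N(g^*,p_N)\le\kappa(p).
\]
\item[(b)] For every $p\in\Delta^K$ and every neighborhood $U$ of $p$ in $\Delta^K$,
\[
\liminf_{N\to\infty}N^{3/2}\inf_g\sup_{\pi\in U}R_N(g,\pi)\ge\kappa(p).
\]
\item[(c)] The minimax regret satisfies
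\[
\lim_{N\to\infty}N^{3/2}\inf_g\sup_{p\in\Delta^K}R_N(g,p)=\kappa^*:=\gamma_L\sqrt{2(1-1/L)}\max_{1\le j<K}j\sqrt{K-j},
\]
and $g^*$ attains this limit.
\end{enumerate}
\end{theorem}

The strategy $g^*$ is Algorithm 1 with $\gamma\to\gamma_L$ and $\delta\to0$ sufficiently slowly. For the criterion of \cite{KSMJ} we obtain the following.

\begin{corollary}
Uniformly over all distributions $\varrho$, we have $\mathcal R_N(g^*,\varrho)\le(\kappa^*+o(1))N^{-3/2}$. For every fixed $\varrho$ with a density, $\mathcal R_N(g^*,\varrho)\le o(N^{-3/2})$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{avg} and (c). The second follows from (a) and the reverse Fatou lemma, because $\kappa=0$ almost everywhere.
\end{proof}

The upper bound combines Lemma \ref{lem:delay} with the next lemma, which shows that active arms of small variance have accuracy to spare. Write $\bar C=C(p)+2K/m$. Let $\mathcal G_k$ be the information consisting of $w$ and the Step 1 samples of the arms other than $k$.

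\begin{lemma}\label{lem:active}
For $b\ge2$ there are $F\ge6b$ and $w_1\in(0,1]$, depending only on $b$ and $K$, with the following property. Let $H=\lceil2KbF\rceil$ and $w_0\le w_1$, and fix the other constants arbitrarily. Then for large $N$, uniformly in $p$ and in the conditioning,
\[
\E\big[\|\hat p^{(k)}-p^{(k)}\|^2\,\big|\,\mathcal G_k,\ k\text{ active}\big]\le\frac{\bar C}N\Big(1-\frac1{2(mc_k+1)}+O(N^{-1/2})\Big).
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:active}. \end{proof}

The lower bound needs two facts. The first provides a nearly least favorable prior for the Poisson problem, which lets us add the costs of several degenerate arms. The second shows that the other arms cannot recover these costs.

\begin{lemma}\label{lem:prior}
For each $\gamma<\gamma_L$ there are a finite set $\Theta\subset[0,\infty)^d$, a distribution $\nu$ on $\Theta$ and $\varepsilon>0$ such that every bounded positive rule with $\max_{\theta\in\Theta}r(\tau,\theta)\le1+\varepsilon$ satisfies $\int(\E_\theta\tau-|\theta|)\,d\nu\ge\gamma$.
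\end{lemma}
\begin{proof} See Appendix \ref{app:prior}. \end{proof}

\begin{lemma}\label{lem:info}
Fix $\sigma>0$ and an instance $p$ with $C(p)>0$, and let $\mathcal D$ be its set of degenerate arms. For $k\notin\mathcal D$, let $\pi^{(k)}_l\propto p^{(k)}_le^{s_{k,l}}$, where the $s_{k,l}$ are independent with density $f_\sigma$. Let $(\pi^{(k)})_{k\in\mathcal D}$ be any random pmfs independent of $s$. Suppose that a number $R$ satisfies, almost surely, $R_N(g,\pi)\le R$ and $\ell:=C(\pi)/N+R\ge C(\pi)/(2N)$. Then
\[
\sum_{k\in\mathcal D}\E\big[T_k-c_k(\pi)/\ell\big]\le\E[NR/\ell]+O(1),
\]
where the last term depends only on $p$ and $\sigma$.
\end{lemma}
\begin{proof} See Appendix \ref{app:info}. \end{proof}

The proof of Theorem \ref{thm} is completed in Appendix \ref{app:thm}.

\section{Examples and Comparison with Bayesian UCB}
For two binary arms, $\kappa^*=\gamma_2$, which lies between $0.73$ and $1.42$. For large $K$, the maximum of $j\sqrt{K-j}$ is close to $2(K/3)^{3/2}$. In the hardest instances, about two thirds of the arms are nearly deterministic and the others are nearly uniform.

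\begin{remark}
The proof applies to any feasible input rule with $\gamma\le2$; see \eqref{goal}. With the explicit rule of Lemma \ref{lem:gamma} and small $\delta$, Algorithm 1 is asymptotically minimax within a factor $2$, because $e/\sqrt2<2$.
\end{remark}

Bayesian UCB \cite{KSMJ} samples the arm with the largest ratio $u/t$. Here $t$ is the arm's current sample size, and $u$ is the largest value of $c_k$ compatible with all its credible intervals so far. The intervals come from the uniform prior, and each tail that they omit has posterior mass less than $1/N$. If their intersection is empty, we allow any $u\in[0,1]$.

\begin{proposition}
For $K=L=2$ and any choice of $\eta\le1$, Bayesian UCB has $\sup_pR_N(g,p)\gtrsim\sqrt{\log N}\,N^{-3/2}$ for large $N$.
\end{proposition}
\begin{proof}
Let arm 1 be degenerate. After $t$ samples, the posterior of its unseen symbol's mass is $\mathrm{Beta}(1,t+1)$. Put $q=\frac12\min\{1,\log N/(t+1)\}$. Every posterior so far has mass at least $(1-q)^{t+1}\ge1/N$ above $q$, and mass at least $q\ge1/N$ below $q$. Hence $u\ge2q(1-q)\ge q$.

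If $T_2>N/2$, the last choice of arm 2 gives $q/t\le1/(N/2-1)$. So in all cases $T_1\gtrsim\sqrt{N\log N}$. Now apply Lemma \ref{lem:info} with $p^{(2)}$ uniform, $\pi^{(1)}=p^{(1)}$, $\sigma=1$ and $R=\sup_pR_N(g,p)\ge0$. It gives $\E T_1\lesssim N^2R+1$.
\end{proof}

\section{Conclusions and Future Work}
At the scale $N^{-3/2}$, the cost of not knowing the pmfs comes entirely from nearly deterministic arms, and each such arm contributes $\gamma_L\sqrt{2C}$. We have characterized $\gamma_L$ by a stopping problem and located it within a factor $2$. We do not have a closed form for it, and we do not know whether it depends on $L$. The results are asymptotic for fixed $K$ and $L$, and the constants of Algorithm 1 are chosen for the proof rather than for small budgets. A rate of convergence, and the corresponding constant for estimators other than the empirical pmf, remain to be found.

\appendix
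\section{Proof of Lemma \ref{lem:gamma}}\label{app:gamma}
Let $\tau$ be $\gamma$-feasible, so that $\gamma\ge\E_0\tau>0$. For $\theta=(2/\gamma,0,\dots,0)$, Jensen's inequality gives
\[
1\ge Q(\theta)\Py_\theta(X_\tau=0)=\frac4{\gamma^2}\,\E_0e^{-2\tau/\gamma}\ge\frac4{e^2\gamma^2}.
\]
This proves the lower bound.

Now let $Z=|X_{\sqrt2}|$, $\mu=\E Z=\sqrt2|\theta|$ and $\tau=(Z+2)/\sqrt2\ge\sqrt2$. Then $\E\tau=|\theta|+\sqrt2$. Conditioning on $Z$ and using the Poisson identity $\mu\E\phi(Z)=\E[Z\phi(Z-1)]$, we get
\[
r_0:=\E\Big(\frac{|X_\tau|}\tau-|\theta|\Big)^2
=\E\Big[\frac\mu{Z+2}+2\,\frac{(Z-\mu)^2-\mu}{(Z+2)^2}\Big]
=\E\Big[\frac Z{Z+1}+2\beta(Z)\Big].
\]
Here $\beta(0)=0$ and $\beta(z)=\frac{z^2}{(z+2)^2}-\frac{z(2z-1)}{(z+1)^2}+\frac{z-1}z$ for $z\ge1$. With $v=z+2$,
\[
(z+1)\beta(z)=\frac8v-\frac4{v^2}-\frac1z-\frac3{z+1}\le\frac8v-\frac4{v^2}-\frac4{v-1}\le\frac4v-\frac8{v^2}\le\frac12 .
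\]
Thus $r_0\le1$. Since $\tau^{-2}$ decreases in $Z$, we also have
\[
r_1:=\E\frac{|X_\tau|}{\tau^2}=\E\frac Z{Z+1}+\E\frac{Z-\mu}{\tau^2}\le1 .
\]
The risk at $\theta=0$ is zero. Otherwise, given the arrival times, the types are independent with law $q=\theta/|\theta|$. Therefore $r(\tau,\theta)=\frac12(1+\|q\|^2)r_0+\frac12(1-\|q\|^2)r_1\le1$. \qed

\section{Proof of Lemma \ref{lem:delay}}\label{app:delay}
Implied constants in this appendix depend only on $L$. Put $S=X_\tau-\tau\theta$. The main task is to show that feasibility forces
\begin{equation}\label{reg}
\E_\theta\frac{1+\|S\|_Q}{\tau^2}\lesssim\frac1{1+|\theta|}\qquad\text{for every }\theta.
\end{equation}

\paragraph{An averaged bound.}
Fix $\theta^0$ with $\rho=|\theta^0|\ge3$, fix $t\in[1/\rho,\rho/6]$, and let $\sigma=(\rho t)^{-1/2}\le1$. Put $\theta_l=\theta^0_le^{s_l}$, where $s$ has density $f=f_\sigma^{\otimes d}$. Then $|\theta|\ge\rho/e$. The likelihood ratio of the stopped process with respect to $\theta^0$ is
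\[
\Lambda_s=\exp\{s\cdot X_\tau-\tau(|\theta|-\rho)\},\qquad\nabla_s\Lambda_s=\Lambda_sS .
\]
Let $\xi=\nabla_s\log(f/|\theta|)$, and let $\E$ average over both $s$ and the data. We have $\E Q(\xi)\lesssim\sigma^{-2}=\rho t$. Wald's identities give $\E_\theta S=0$ and $\E_\theta Q(S)=|\theta|\E_\theta\tau$, so
\[
\E\,Q\Big(\frac{S+\xi}{|\theta|}\Big)\le1+\E\Big[\frac2{|\theta|}+\frac{Q(\xi)}{|\theta|^2}\Big]=1+O\Big(\frac{1+t}\rho\Big).
\]
Since the matrix of $Q$ has unit diagonal, integration by parts for a fixed outcome gives
\[
\int\Big\langle\frac{X_\tau}\tau-\theta,\ \nabla_s\frac{\Lambda_sf}{|\theta|}\Big\rangle_Q\,ds=\int\Lambda_sf\,ds .
\]
Hence $\E\langle S/\tau,(S+\xi)/|\theta|\rangle_Q=1$. Fubini's theorem applies because both factors are square integrable. Together with $\E Q(S/\tau)\le1$, this yields
\[
\E\,Q\Big(\frac S\tau-\frac{S+\xi}{|\theta|}\Big)\lesssim\frac{1+t}\rho .
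\]
The same bound holds without $\xi$, since $\E Q(\xi/|\theta|)\lesssim t/\rho$. On $\{\tau\le t\}$ we have $\tau/|\theta|\le e/6<1/2$. Consequently
\begin{equation}\label{averaged}
\E[Q(X_\tau/\tau-\theta);\ \tau\le t]\lesssim(1+t)/\rho .
\end{equation}

\paragraph{Removing the average.}
Fix an outcome with $\tau\le t$, and put $S^0=X_\tau-\tau\theta^0$. Since $e^x-1-x\le x^2$ on $[-1,1]$,
\[
\log\Lambda_s\ge s\cdot S^0-t\rho\sigma^2=s\cdot S^0-1 .
\]
By symmetry, $\Lambda_s\ge1/e$ on a set of prior mass at least $1/2$. Some coordinate has $\theta^0_l\ge\rho/d$, and then $\theta_l$ has density at most $ed/(\rho\sigma)$. So $\|X_\tau/\tau-\theta\|_Q\gtrsim\rho\sigma$ on a set of prior mass at least $3/4$. Also $\|\theta-\theta^0\|_Q\le2\rho\sigma$ always. On the intersection of the two sets we thus have
\[
\Lambda_s\,Q(X_\tau/\tau-\theta)\gtrsim Q(S^0/\tau)+\rho^2\sigma^2 .
\]
Insert this in \eqref{averaged} and rename $\theta^0$ as $\theta$. For $\rho=|\theta|\ge3$ and $1/\rho\le t\le\rho/6$, we obtain
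\begin{equation}\label{pointwise}
\E_\theta[Q(S/\tau);\ \tau\le t]\lesssim\frac{1+t}\rho,\qquad\Py_\theta(\tau\le t)\lesssim\frac{t(1+t)}{\rho^2}.
\end{equation}

\paragraph{Summing over scales.}
Let $\theta$ be arbitrary, $\rho=|\theta|$, and $t\le t_1:=1/\max\{3,\rho\}$. Choose $\theta'\ge\theta$ coordinatewise with $|\theta'|=1/t$. Up to time $t$ we have $d\Py_\theta/d\Py_{\theta'}\le e$. Applying \eqref{pointwise} at $\theta'$ gives $\Py_\theta(\tau\le t)\lesssim t^3$, and hence $\E_\theta[\tau^{-2};\tau\le t_1]\lesssim t_1$. If $\rho<3$, this gives $\E_\theta\tau^{-2}\lesssim1$, and \eqref{reg} follows from Cauchy--Schwarz and $r\le1$.

If $\rho\ge3$, split the expectation in \eqref{reg} as follows.
\begin{itemize}
\item The event $\tau\le1/\rho$ contributes $O(1/\rho)$, by the last bound, \eqref{pointwise} and Cauchy--Schwarz.
\item For $t=2^i/\rho\le\rho/6$ with $i\ge1$, the event $t/2<\tau\le t$ contributes at most a constant times $(1+t)(t^{-1}\rho^{-2}+t^{-1/2}\rho^{-3/2})$, by \eqref{pointwise} and Cauchy--Schwarz. These terms sum to $O(1/\rho)$.
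\item The event $\tau>\rho/12$ contributes at most $144/\rho^2+12/\rho$.
\end{itemize}
This proves \eqref{reg}.

\paragraph{The modified rule.}
The process $X'_t=X_{at}$ has rates $a\theta$, which gives the bound on $\E_\theta\tau'$. Apply $\tau$ to $X'$ and put $S'=X'_\tau-a\tau\theta$. When no truncation occurs, the error is $(S'-\omega\theta)/(\omega+a\tau)$. By \eqref{reg}, this case contributes at most
\[
a^{-2}\,\E\frac{(\|S'\|_Q+y)^2}{\tau^2}\le a^{-2}+O\Big(\frac{y+y^2}{1+|\theta|}\Big)\le a^{-2}+O(\omega(1+y)).
\]
Truncation at $M=\omega^{-2}$ contributes at most
\[
M^{-2}\,\E Q(X_M-M\theta-\omega\theta)\le|\theta|/M+y^2/M^2\le\omega(y+y^2).
\]
Adding the two contributions proves the lemma. \qed

\section{Proof of Lemma \ref{lem:active}}\label{app:active}
In Step 2, both $h\sqrt N$ and $\omega$ are bounded away from zero. Hence $W_i=O(\sqrt N)$ for every arm, and $N'\ge\underline N$ for a deterministic $\underline N=N-O(\sqrt N)$. If $Z_k\ge H$, then $T_k\ge\underline NH/(K(m+2))$. Thus, for large $N$, every active arm has
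\[
T_k\ge F\sqrt N\ge2n_1,\qquad n_1:=n_0+2m .
\]
In particular, the algorithm is well defined.

We realize the samples for the four steps as independent arrays. Then $Z_i\sim\mathrm{Bin}(m,c_i)$ is defined for every arm and is independent of Steps 1 and 2. Fix $k$, and write $c=c_k$, $\mu=mc$, $Z=Z_k$ and $\bar V=\sum_{i\ne k}(Z_i+2)$. Let $S_0$ and $S_1$ be the centered count vectors of arm $k$ in Steps 1 and 3. Given Steps 1--3, the expected squared error of an active arm is
\begin{equation}\label{cond}
\frac c{T_k}+\frac{\|S_0+S_1\|^2-n_1c}{T_k^2}.
\end{equation}
This is nonincreasing in $T_k$ on $[2n_1,\infty)$. We may therefore replace $1/T_k$ by its upper bound
\[
\psi=\min\Big\{\frac1{F\sqrt N},\ \frac1{\underline N}\Big(1+\frac{\bar V}{Z+2}\Big)\Big\}.
\]
In the rest of this proof, expectations are conditional as in the lemma and the constants in $\lesssim$ are absolute. The variables $(S_1,Z,\bar V)$ keep their unconditional law and are independent of $S_0$.

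\paragraph{The first term.}
For $Z'\sim\mathrm{Bin}(m+1,c)$ we have $(m+1)c\,\E\frac1{Z+2}=\E\frac{Z'}{Z'+1}$. Jensen's inequality gives
\begin{equation}\label{inverse}
\E\frac1{Z+2}\le\frac1{\mu+1},\qquad\text{and so}\qquad\E[c\psi]\le\frac\mu{\mu+1}\,\frac{\bar C}{\underline N}.
\end{equation}
It remains to prove that
\begin{equation}\label{remainder}
A:=\E[(\|S_0+S_1\|^2-n_1c)\psi^2]\le\frac{\bar C}{2N(\mu+1)}.
\end{equation}

\paragraph{Moment bounds.}
A constant sample contributes zero to $\tilde C$. So, given $\mathcal G_k$, either arm $k$ is certainly active, or it is active exactly when its Step 1 sample is nonconstant. The latter has probability at least $1-(1-c)^{\lfloor n_0/2\rfloor}\gtrsim\min\{1,n_0c\}$. Before conditioning on activity, $\|S_0\|^2$ has mean $n_0c$. Hence
\[
\E\|S_0\|^2\lesssim1+n_0c\le1+w\mu .
\]
The standard moment bounds for bounded independent summands, and the binomial lower tail bound, give
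\[
\E\|S_1\|^4\lesssim(\mu+1)^2,\qquad\|Z-\mu\|_{L^8}\lesssim\sqrt{\mu+1},\qquad\|(Z+2)^{-1}\|_{L^8}\lesssim(\mu+1)^{-1},
\]
as well as $\|\bar V\|_{L^4}\lesssim m\bar C$. Let $\psi_0$ be $\psi$ with $Z$ replaced by $\mu$, and put $\bar\psi=m\bar C/(N(\mu+1))$. Since
\[
|\psi-\psi_0|\le\frac{\bar V|Z-\mu|}{\underline N(Z+2)(\mu+2)}
\]
and $\bar V$ is independent of $Z$, we obtain
\[
\|\psi\|_{L^4}+\|\psi_0\|_{L^4}\lesssim\bar\psi,\qquad\|\psi-\psi_0\|_{L^4}\lesssim\bar\psi/\sqrt{\mu+1}.
\]

\paragraph{The second term.}
The variable $\psi_0$ is independent of $S_1$, and $\E\|S_1\|^2=2\mu$. Expanding the square and using H\"older's inequality,
\begin{align*}
A&\le\E\big[(\|S_0\|^2+2\|S_0\|\|S_1\|)\psi^2\big]+\E\big[(\|S_1\|^2-2\mu)(\psi^2-\psi_0^2)\big]\\
&\lesssim\Big(\sqrt w+\frac1{\sqrt{\mu+1}}\Big)(\mu+1)\bar\psi^2
\lesssim b^2K\Big(\sqrt w+\frac1{\sqrt{\mu+1}}\Big)\frac{\bar C}{N(\mu+1)} .
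\end{align*}
This proves \eqref{remainder} for $w\le w_1$ and $\mu\ge\mu_0$, where $w_1$ and $\mu_0$ depend only on $b$ and $K$. On the other hand, $\psi\le1/(F\sqrt N)$ gives
\[
A\le\frac{\E[\|S_0+S_1\|^2\psi]}{F\sqrt N}\lesssim\frac{(\mu+1)\bar\psi}{F\sqrt N}\lesssim\frac{b\,\bar C}{FN}.
\]
Taking $F$ to be a large multiple of $b(\mu_0+1)$ proves \eqref{remainder} for $\mu<\mu_0$. \qed

\section{Proof of Lemma \ref{lem:prior}}\label{app:prior}
Let $\theta^1,\theta^2,\dots$ be dense in $[0,\infty)^d$. Suppose that for every $n$ there is a bounded positive rule $\tau_n$ with
\begin{equation}\label{finite}
r(\tau_n,\theta^i)\le1+1/n,\qquad\E_{\theta^i}\tau_n\le|\theta^i|+\gamma\qquad(i\le n).
\end{equation}
We will construct a $\gamma$-feasible rule, which is a contradiction.

The theorem of \cite{BC} states the following for a right-continuous filtration on a countably generated probability space. Every sequence of randomized stopping times has a subsequence and a randomized stopping time $\tau\in[0,\infty]$ such that $\E[Y\phi(\tau_n)]\to\E[Y\phi(\tau)]$ along the subsequence, for all integrable $Y$ on the original space and all continuous $\phi$ on $[0,\infty]$. We apply it on the canonical space of $X$ under $\Py_{\mathbf1}$, the law with all rates equal to one. The density of $\Py_\theta$ up to time $t$ is $\Lambda_\theta(X_t,t)$, where $\Lambda_\theta(x,t)=e^{(d-|\theta|)t}\prod_l\theta_l^{x_l}$.

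Taking $Y=\Lambda_\theta(X_M,M)$ and $\phi(t)=\min\{t,M\}$, and then letting $M\to\infty$, gives $\E_\theta\tau\le\liminf\E_\theta\tau_n$.

Next, let $\phi$ be continuous with compact support on $\mathbb N^d\times[0,\infty)$, and set it to zero at $t=\infty$. The process $\phi_\zeta(t)=\zeta^{-1}\int_0^\zeta\phi(X_{t+s},t)\,ds$ is bounded, has continuous paths, and vanishes after a fixed time. Approximating it by linear interpolation shows that $\E_{\mathbf1}\phi_\zeta(\tau_n)\to\E_{\mathbf1}\phi_\zeta(\tau)$. For every rule $\tau''$, the strong Markov property gives
\[
\E_{\mathbf1}|\phi_\zeta(\tau'')-\phi(X_{\tau''},\tau'')|\le2d\zeta\sup|\phi| .
\]
Letting $\zeta\to0$, we get $\E_{\mathbf1}\phi(X_{\tau_n},\tau_n)\to\E_{\mathbf1}\phi(X_\tau,\tau)$.

Extend $\Lambda_\theta(x,t)Q(x/t-\theta)$ to $t=0$ by the value $Q(\theta)\mathbf1_{\{x=0\}}$. Define $r(\tau,\theta)$ as the $\Py_{\mathbf1}$-expectation of this function at $(X_\tau,\tau)$ on $\{\tau<\infty\}$, which agrees with the earlier definition for positive finite rules. The function is nonnegative and lower semicontinuous, so it is an increasing limit of functions $\phi$ as above. Hence $r(\tau,\theta)\le\liminf r(\tau_n,\theta)$.

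Thus $\tau$ satisfies both feasibility inequalities at every $\theta^i$. By Fatou's lemma, $\E_\theta\tau$ and $r(\tau,\theta)$ are lower semicontinuous in $\theta$, so the inequalities hold everywhere. In particular, $\tau$ is almost surely finite. Finally, $\Py_\theta(\tau=0)$ does not depend on $\theta$ and is at most $1/Q(\theta)$, so it is zero. This is the required contradiction.

Fix an $n$ for which \eqref{finite} has no solution, and put $\Theta=\{\theta^1,\dots,\theta^n\}$ and $\varepsilon=1/n$. Consider the vectors $(\E_\theta\tau-|\theta|)_{\theta\in\Theta}$ of the bounded positive rules with $r\le1+\varepsilon$ on $\Theta$. They form a nonempty set, which is convex because rules may be mixed, and which is disjoint from $(-\infty,\gamma)^\Theta$. A separating hyperplane has nonnegative coefficients. Normalizing them gives $\nu$. \qed

\section{Proof of Lemma \ref{lem:info}}\label{app:info}
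Fix $k\notin\mathcal D$, and write $c=c_k(\pi)$, $v=\hat p^{(k)}-\pi^{(k)}$ and $S=T_kv$. The score of the data with respect to $s_k$ is $S$, and $\sum_l\partial\pi^{(k)}_l/\partial s_{k,l}=c$. Let $f$ be the density of $s$, and put $\xi=\nabla_{s_k}\log(f/\ell)$. Both $c$ and $N\ell$ are bounded away from zero, so $\E[\|\xi\|^2/c]=O(1)$. Integration by parts gives
\[
\E[\langle v,S+\xi\rangle/\ell]=\E[c/\ell].
\]
Given $\pi$, the vector $S$ has mean zero and $\E[\|S\|^2\mid\pi]=c\,\E[T_k\mid\pi]$, while $\E[\|v\|^2\mid\pi]\le\ell$. Therefore
\[
0\le\E\Big[c\,\Big\|\frac v\ell-\frac{S+\xi}c\Big\|^2\Big]\le\E T_k-\E[c/\ell]+O(1).
\]
Sum over $k\notin\mathcal D$, and use the identity $\sum_{k=1}^K(T_k-c_k(\pi)/\ell)=NR/\ell$. \qed

\section{Proof of Theorem \ref{thm}}\label{app:thm}
\subsection{Upper Bound}
Set $b=1/\delta$. Take $B$ from Lemma \ref{lem:delay} and $F,H,w_1$ from Lemma \ref{lem:active}. Choose $Y\ge1$ such that $\sqrt KB(1+y)^2e^{-y}<1/(18by)$ for all $y\ge Y$. Then put
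\begin{equation}\label{par}
C_0=\frac\delta F,\quad D=4B(1+Y)^2,\quad J=\Big\lceil\frac{2D}\delta\Big\rceil,\quad
w_0=\min\Big\{w_1,\frac\delta{KFH},\frac\delta{3D\sqrt K}\Big\}.
\end{equation}
For large $N$ we have $\omega\le w\sqrt K$, so $3D\omega\le\delta$ and $a^{-2}\le1-D\omega/2$. We claim that, whenever $p_N\to p$, Algorithm 1 satisfies
\begin{equation}\label{goal}
\limsup N^{3/2}R_N(g,p_N)\le\gamma\,j(p)\sqrt{2C(p)}+K(4+2\sqrt{2K})\,\delta .
\end{equation}

Write $C=C(p)$, $c_k=c_k(p_N)$ and $\bar C=C(p_N)+2K/m$, so that
\begin{equation}\label{cbar}
\bar C/N\le C(p_N)/N+2K\delta N^{-3/2}.
\end{equation}
Let $\mathcal D$ be the set of degenerate arms of $p$. The dominant symbol of such an arm is the atom of $p^{(k)}$. Passing to a subsequence, assume that $x_k=\lim\sqrt Nc_k\in[0,\infty]$ exists for each $k$.

Let $\mathcal E$ be the event that all Step 1 frequencies and all $Z_i/m$ are within $N^{-1/8}$ of their means. Hoeffding's inequality gives $\Py(\mathcal E^c)=O(N^{-5})$. On $\mathcal E$ we have $\tilde C=C+o(1)$. Moreover, for large $N$, every quiet arm then lies in $\mathcal D$ and has shown its dominant symbol.

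Let $G_k\in\mathcal G_k$ be the event that the arms other than $k$ contribute at least $C_0$ to $\tilde C$. Arm $k$ is quiet exactly when $G_k$ holds and its own sample is constant. When conditioning on $\mathcal G_k$, we discard the values that violate $\mathcal E$. We also discard the event that arm $k\in\mathcal D$ shows only one nondominant symbol. Both have probability $O(N^{-5})$. After this, $G_k$ can occur for large $N$ only if $C\ge C_0$. Also $\Py(G_k^c)\to0$ if $k\in\mathcal D$ and $C>C_0$.

\paragraph{Poisson approximation.}
Suppose that $x_k<\infty$, and condition on $\mathcal G_k$ within $G_k$. Let $h\theta$ be the vector of nondominant masses of $p_N^{(k)}$. Since $c_k=2h|\theta|+O(h^2|\theta|^2)$, uniformly in the conditioning,
\[
|\theta|\to x_k/\sqrt{2C},\qquad\omega\to w\sqrt{C/2},\qquad\omega|\theta|\to y:=wx_k/2 .
\]
The arm is quiet with probability $e^{-y}+o(1)$.

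In Step 2, the arrivals in one slot differ from Poisson arrivals of rates $\theta$ by $O(h^2)$ in total variation. The two processes can therefore be coupled to agree on $[0,\omega^{-2}+h]$ with probability $1-O(h)$. With probability $1-O(h)$, there is also no arrival within time $h$ after $\tau'=\tau_{a,\omega}$. On these events, the nondominant part of $\hat p^{(k)}/h$ equals $X_{\tau'}/(\omega+h\lceil\tau'/h\rceil)$. In both models, the denominators are at least $\omega$ and the counts have bounded fourth moments. So the rounding and the exceptional events change the rescaled risk by $o(1)$, uniformly over rules. Since $2h^2N=C+o(1)$, Lemma \ref{lem:delay} gives
\begin{align}
N\,\E\big[\|\hat p^{(k)}-p_N^{(k)}\|^2\mid\mathcal G_k,\text{ quiet}\big]&\le C\big(1-D\omega/2+B\omega(1+y)^2\big)+o(1),\label{qloss}\\
h\,\E[W_k\mid\mathcal G_k,\text{ quiet}]-|\theta|&\le\omega+Dy+a\gamma+o(1)\le\gamma+\delta+Dy+o(1).\label{qtime}
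\end{align}

\paragraph{Arms in $\mathcal D$.}
We show that $\mathcal L_k\le\bar C/N+O(N^{-5})$ for $k\in\mathcal D$. Here $mc_k=o(\sqrt N)$, so for large $N$ Lemma \ref{lem:active} bounds the conditional loss of an active arm by
\begin{equation}\label{aloss}
\frac{\bar C}N\Big(1-\frac1{3(mc_k+1)}\Big).
\end{equation}
This settles the case $G_k^c$. On $G_k$ there are two cases.

If $x_k<\infty$, then \eqref{qloss} and \eqref{aloss} bound $N$ times the loss given $\mathcal G_k$ by
\[
C+C\Big[e^{-y}\omega\big(B(1+y)^2-D/2\big)-\frac{1-e^{-y}}{3(2by/w+1)}\Big]+o(1).
\]
The bracket has a strictly negative limit for each of the finitely many values of $w$. For $y\le Y$, this follows from the choice of $D$. For $y>Y$, the subtracted fraction is at least $w/(18by)$, and it follows from the choice of $Y$. Since $C\ge C_0$ and $\bar C\to C$, the loss is eventually at most $\bar C/N$.

If $x_k=\infty$, put $x=\sqrt Nc_k$. The arm is quiet with probability at most $(1-c_k)^{\lfloor n_0/2\rfloor}\le e^{-wx/3}$. A quiet arm has between $n_0$ and $O(\sqrt N)$ samples, and its nondominant mass is at most $c_k$. Its conditional loss is therefore $O(x^2/N)$. The resulting contribution $O(x^2e^{-wx/3}/N)$ is eventually smaller than the saving in \eqref{aloss}, which has order $1/(xN)$.

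\paragraph{Arms outside $\mathcal D$.}
Let $k\notin\mathcal D$. On $\mathcal E$, the arm is active and $T_k/N=c_k(p)/C+o(1)$ uniformly. The numerator of the second term of \eqref{cond} has mean zero, has mean absolute value $O(\sqrt N)$, and is always $O(N)$. So that term has expectation $o(N^{-3/2})$ on $\mathcal E$.

For the first term, let $V=\sum_{i\ne k,\ i\text{ active}}(Z_i+2)$ and $\Xi=c_k(1+V/(Z_k+2))$. On $\mathcal E$ we have $c_k/T_k\le\Xi/N'$ and $\Xi=C+o(1)$. Independence and \eqref{inverse} give
\[
\E\,\Xi\le c_k+\E V/m\le\bar C-\sum_{i\ne k}c_i\Py(i\text{ quiet}).
\]
Also $1/N'=1/N+\sum_iW_i/N^2+O(N^{-2})$. Hence
\begin{equation}\label{big}
\mathcal L_k\le\frac{\bar C}N+\frac{\sum_i\Gamma_i+o(1)}{N^{3/2}},\qquad\Gamma_i:=\frac{C\,\E W_i}{\sqrt N}-\sqrt Nc_i\,\Py(i\text{ quiet}).
\end{equation}

If $x_i=\infty$, then $\Py(i\text{ quiet})$ and $\Py(Z_i<H)$ tend to zero, so $\Gamma_i\le o(1)$.

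Suppose that $x_i<\infty$, which is possible for at most $j(p)$ arms. Then $\Py(i\text{ active})\le\Py(G_i^c)+w_0x_i+o(1)$, and $C\Py(G_i^c)\le C_0+o(1)$. The count $Z_i$ converges in law to a Poisson variable $Z$ of mean $bx_i$, for which $bx_i\Py(Z<H)=\E[Z;Z\le H]\le H$. The event that $i$ is active thus contributes to $\Gamma_i$ at most
\[
CF\,\Py(i\text{ active})\,\Py(Z_i<H)+o(1)\le C_0F+KFHw_0+o(1)\le2\delta+o(1).
\]
By \eqref{qtime}, the event that $i$ is quiet contributes at most
\[
\sqrt{2C}\;\E_w\big[e^{-y}(\gamma+\delta+Dy)\big]+o(1),\qquad y=wx_i/2 .
\]
This is where the random screening length is used. We have $ye^{-y}\le2\int_{y/2}^ye^{-t}dt$, and these intervals do not overlap for different values of $w$. So $\E_w[ye^{-y}]\le2/J\le\delta/D$. Altogether,
\[
\Gamma_i\le\sqrt{2C}(\gamma+2\delta)+2\delta+o(1).
\]
With \eqref{cbar} and \eqref{big}, this proves \eqref{goal}.

\paragraph{A single strategy.}
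By \eqref{goal}, for each $n$ we can choose $\tau$ and $\delta$ to obtain a strategy $g_n$ that satisfies (a) with $\kappa+1/n$ in place of $\kappa$. The function $\kappa$ is bounded and upper semicontinuous, so there are continuous functions $\kappa_n\downarrow\kappa$. By compactness of $\Delta^K$, there are $N_1<N_2<\cdots$ such that
\[
N^{3/2}R_N(g_n,p)\le\kappa_n(p)+2/n\qquad\text{for all }p\text{ and all }N\ge N_n .
\]
Let $g^*$ use $g_n$ when $N_n\le N<N_{n+1}$. If $p_N\to p$, the upper limit in (a) is at most $\kappa_n(p)$ for every $n$. This proves (a).

\subsection{Lower Bound}
If $C(p)=0$, then $R_N(g,p)=0=\kappa(p)$. So let $C=C(p)>0$, and suppose that along a subsequence some strategies satisfy $\sup_UR_N\le R:=\kappa'N^{-3/2}$, for a real number $\kappa'$. We must show that $\kappa'\ge\kappa(p)$.

Fix $\gamma<\gamma_L$, and take $\Theta,\nu,\varepsilon$ from Lemma \ref{lem:prior}. Fix a small $\zeta>0$ and set $h=\sqrt{(1+2\zeta)C/(2N)}$. We use the prior of Lemma \ref{lem:info}. For each $k\in\mathcal D$, draw an independent $\theta\sim\nu$ and give the nondominant symbols the masses
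\[
(1-e^{-h|\theta|})\,\theta/|\theta|=h\theta+O(h^2),
\]
which are read as zero if $\theta=0$. Choose $\sigma$ small. Then, for large $N$ and all choices of the $\theta$'s in $\Theta$, we have $\pi\in U$ and
\begin{equation}\label{level}
(1-2\zeta)C/N\le\ell\le(1+2\zeta)C/N=2h^2 .
\end{equation}

Fix $k\in\mathcal D$. We turn the strategy into a Poisson rule. Cut $X$ into slots of length $h$. Let each slot output the type of its first arrival, or the dominant symbol if it is empty. These outputs are independent samples from $\pi^{(k)}$. Run the strategy on them, and use independent randomization to simulate the other arms and their parameters. Then $hT_k$ is a positive rule.

Fix $M$ with $\max_\Theta|\theta|/M\le\varepsilon/2$. Let $\tau=hT_k$ if $hT_k\le M$ and none of the first $T_k$ slots has more than one arrival. Otherwise let $\tau=M$. In the first case, $hX_\tau/\tau$ is exactly the nondominant part of $\hat p^{(k)}$. Since $\mathcal L_k\le\ell\le2h^2$, we have for $\theta\in\Theta$
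\[
r(\tau,\theta)\le1+o(1)+|\theta|/M,\qquad\E_\theta\tau\le h\,\E_\theta T_k+O(h).
\]
The second bound holds because a multiple arrival in some slot before time $M$ has probability $O(h)$. Lemma \ref{lem:prior} now gives $h\E T_k\ge\int|\theta|\,d\nu+\gamma-o(1)$.

Since $c_k(\pi)\le2h|\theta|$, \eqref{level} gives
\[
h\,\E[c_k(\pi)/\ell]\le(1+O(\zeta))\int|\theta|\,d\nu,\qquad h\,\E[NR/\ell]=(1+O(\zeta))\frac{\kappa'}{\sqrt{2C}}.
\]
Multiply the inequality of Lemma \ref{lem:info} by $h$. Let $N\to\infty$ and then $\zeta\to0$, keeping $\nu$ fixed. The result is $j(p)\gamma\le\kappa'/\sqrt{2C}$. Letting $\gamma\uparrow\gamma_L$ proves (b).

\subsection{The Minimax Constant}
Part (a) and compactness give $\limsup N^{3/2}\sup_pR_N(g^*,p)\le\max_p\kappa(p)$. Part (b) gives the matching lower bound for all strategies. An instance with $j$ degenerate arms has $C(p)\le(K-j)(1-1/L)$, with equality when the other arms are uniform. Hence $\max_p\kappa(p)=\kappa^*$, which proves (c). \qed

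\end{document}
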